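\documentclass{elsarticle}
\usepackage{geometry,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bH}{\mathbf H}
\newcommand{\one}{\mathbf 1}
\newcommand{\T}{^{\mathrm T}}

\begin{document}

\title{The Complete Landscape of Regular Simplex Tensors\\ and the Local Maxima of Their Weighted Versions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the number, the Morse indices and the local optimality of all real eigenvectors of the regular simplex tensor of order $m$ with $n$ generators. For each even $m\ge6$, the number of eigenvectors up to sign is asymptotic to $3^n/2$, three times the value stated previously. An eigenvector with three distinct frame coordinates is a saddle point, with one exception: for odd $n\le m-3$, the permutations of $(1,\dots,1,0,-1,\dots,-1)$ are local minimizers. This settles the case left open by Wang. We also allow arbitrary positive weights. For odd order, the number and the indices of the eigenvectors do not depend on the weights. For even order, each generator accounts for one pair of local maximizers or for none, according to an exact threshold on its weight, and there are no other local maximizers. The pair $(m,n)=(4,3)$ is excluded.
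\end{abstract}

\maketitle

\section{Introduction}

Eigenvectors of symmetric tensors were introduced by Qi \cite{qi} and Lim \cite{lim}. They are the stationary points of a homogeneous polynomial on the unit sphere. Computing them is NP-hard in general \cite{HL}, so full descriptions are available only for special families. The best understood family is that of the orthogonally decomposable tensors, for which all eigenvectors \cite{robeva} and their Morse indices \cite{siu} are known.

The next family is generated by the $n$ vertices of a regular simplex in $\mathbb R^{n-1}$. Muller, Robeva and Usevich \cite{MRU} showed that, apart from a few small cases, these vertices attract the tensor power method. They conjectured that no other eigenvector does. Czapli\'nski, Raasch and Steinberg \cite{CRS} listed the eigenvectors for odd order $m$. For even $m$ there are further eigenvectors, whose inner products with the vertices take three distinct values. In \cite[Proposition 6]{CRS} these are described as zeros of univariate polynomials, and dimensions two and three are studied in detail.

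Wang \cite{wang} took up the question of local optimality. The main conclusions of that paper are that the vertices are the only local maximizers, up to sign, and that a three-valued eigenvector is a saddle point if its middle value occurs more than once. The first conclusion was applied to the above conjecture in \cite{WGZ}. Two problems are left open in \cite{wang}: the case where the middle value occurs once, and the case of unequal weights. In addition, the count $(3^{n-1}-1)/2$ stated there for even order turns out to be incorrect in general.

The same objective function appears in other fields. For $m=4$, the stationary equations were solved by Berglund and Dutercq \cite{BD}, who also computed the indices. The global maximum of the $\ell_m$ norm over zero-sum unit vectors, for real $m>2$, was conjectured by Holevo and Utkin \cite{HU} and established by Zhang \cite{zhang}. Zhang's proof analyzes the three-valued points with multiplicities $(1,n-2,1)$. The problem of finding the extrema of these norms is also mentioned in \cite{pandis}. As far as we know, the count, the indices and the local minimizers have not been determined for even $m\ge6$ and general $n$.

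In this paper we complete the classification and extend its main part to all positive weights. For equal weights and even $m\ge6$, Theorems \ref{thm:three} and \ref{thm:count} give the exact number of eigenvectors with each pattern of multiplicities, together with their indices. Theorem \ref{thm:min} settles the open case, and Corollary \ref{cor:all} lists all local extrema. For arbitrary positive weights, Theorem \ref{thm:odd} gives all indices in odd order, and Theorem \ref{thm:weight} determines all local maximizers in even order. The main new tool is a cubic differential equation shared by the logarithmic derivatives of the roots of $x^{m-1}-x=\beta$. It shows that the three real roots trace a convex arc. It replaces the fact, special to $m=4$, that these roots sum to zero.

Section \ref{sec:back} fixes the terminology, and Section \ref{sec:reform} sets up the model. Stationary points are treated in Section \ref{sec:stat} and their local optimality in Section \ref{sec:loc}. Section \ref{sec:future} lists open questions, and two auxiliary lemmas are proved in the Appendix.

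\section{Background}\label{sec:back}

\subsection{Preliminaries}

We write $\one_n$ for the all-ones vector, $\one_n^\perp$ for the hyperplane of vectors with zero sum, and $\bw^{\circ m}$ for the $m$-fold outer power of $\bw$. The contraction of a symmetric tensor $\mathcal S$ with $k$ copies of $\bv$ is $\mathcal S\bv^k$. The \emph{index} and the \emph{nullity} of a real quadratic form are the numbers of its negative and of its zero eigenvalues.

\subsection{Optimization theory of tensor eigenpairs}

A real unit vector $\bv$ is an \emph{eigenvector} of a symmetric tensor $\mathcal S$ of order $m$ if $\mathcal S\bv^{m-1}=\mu\bv$ for some $\mu$. Equivalently, it is a stationary point of $\mathcal S\bv^m$ on the unit sphere. Its index and nullity are those of the Hessian of the Lagrangian on the tangent space. It is \emph{nondegenerate} if the nullity is zero. A \emph{saddle point} is a stationary point that is neither a local maximizer nor a local minimizer. A semidefinite Hessian is necessary for local optimality but not sufficient, so degenerate points need separate arguments.

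An eigenvector is \emph{robust} if the power method $\bv\mapsto\mathcal S\bv^{m-1}/\|\mathcal S\bv^{m-1}\|$ converges to it from all nearby starting points.

\subsection{Regular simplex frame and tensor}

The regular simplex frame consists of unit vectors $\bw_1,\dots,\bw_n\in\mathbb R^{n-1}$ with pairwise inner products $-1/(n-1)$. The matrix $\mathbf W=[\bw_1,\dots,\bw_n]$ satisfies $\mathbf W\mathbf W\T=\frac n{n-1}\mathbf I$ and $\mathbf W\one_n=\mathbf 0$. We study
\[
\mathcal S=\sum_{i=1}^n\lambda_i\bw_i^{\circ m},\qquad \lambda_1,\dots,\lambda_n>0 .
\]
\emph{Equal weights} means that all $\lambda_i=1$, which gives the regular simplex tensor. Its number of eigenvector pairs $\pm\bv$ is denoted by $K_{m,n}$.

\begin{remark}
Throughout, $m\ge3$, $n\ge3$ and $(m,n)\ne(4,3)$. In the excluded case with equal weights, $\mathcal S\bv^m$ is constant on the sphere. We always write $r=m-1$.
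\end{remark}

\section{Problem reformulation for weighted simplex tensor eigenpairs}\label{sec:reform}

We use the change of variables of \cite{wang}. The map $\bv\mapsto\bu=\sqrt{(n-1)/n}\,\mathbf W\T\bv$ is an isometry onto $\one_n^\perp$. Up to a positive factor it turns $\mathcal S\bv^m$ into
\begin{equation}\label{model}
f(\bu)=\sum_{i=1}^n\lambda_iu_i^m,\qquad \bu\T\bu=1,\quad \bu\T\one_n=0 .
\end{equation}
A feasible point is stationary if and only if, for some $\alpha$ and $\beta$,
\begin{equation}\label{kkt}
\lambda_iu_i^r=\alpha u_i+\beta\qquad(i=1,\dots,n).
\end{equation}
The Hessian is then, up to a positive factor, the restriction of
\[
\bH=\operatorname{diag}(\sigma_1,\dots,\sigma_n),\qquad \sigma_i=r\lambda_iu_i^{r-1}-\alpha,
\]
to the $(n-2)$-dimensional space $\mathbb T=\{\bu,\one_n\}^\perp$. From \eqref{kkt} we get
\begin{equation}\label{Hu}
\bH\bu=(r-1)\alpha\bu+r\beta\one_n,\qquad \alpha\|\bu\|^2=f(\bu),\qquad n\beta=\sum_i\lambda_iu_i^r .
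\end{equation}
Multiplying $\bu$ by a positive number multiplies $\alpha$, $\beta$ and $\bH$ by positive numbers. We therefore identify $\bu$ with its positive multiples and choose whichever scale is convenient.

The next lemma is the usual inertia count for a quadratic form on a hyperplane.

\begin{lemma}\label{lem:inertia}
Let $\bu$ be stationary with $\alpha>0$, and let $\nu$ be the number of negative $\sigma_i$.
\begin{enumerate}
\item[(i)] Suppose that no $\sigma_i$ vanishes, and put $D=\sum_i1/\sigma_i$. The pair (index, nullity) is $(\nu,0)$ if $D>0$, $(\nu-1,0)$ if $D<0$, and $(\nu-1,1)$ if $D=0$.
\item[(ii)] If exactly $\nu_0\ge1$ of the $\sigma_i$ vanish, this pair is $(\nu,\nu_0-1)$.
\item[(iii)] Suppose that the Hessian is negative semidefinite. Then either exactly one $\sigma_i$ is positive, or exactly two are positive, the others are negative and $D\ge0$.
\end{enumerate}
\end{lemma}

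\begin{proof}
By \eqref{Hu}, $\bu$ is $\bH$-orthogonal to $\mathbb T$ and $\bu\T\bH\bu>0$. So $\bH$ has the same index and nullity on $\mathbb T$ as on $\one_n^\perp$.

In (i), $\one_n^\perp$ is the $\bH$-orthogonal complement of $\mathbf x=\bH^{-1}\one_n$, and $\mathbf x\T\bH\mathbf x=D$. This settles the case $D\ne0$. If $D=0$, then $\mathbf x$ and $\one_n$ span a plane of signature $(1,1)$. The hyperplane $\one_n^\perp$ is the sum of the null line $\mathbb R\mathbf x$ and the $\bH$-orthogonal complement of that plane, which gives $(\nu-1,1)$.

In (ii), let $\sigma_j=0$. Deleting the $j$th coordinate identifies $\one_n^\perp$ with $\mathbb R^{n-1}$, and the form with $\operatorname{diag}(\sigma_i)_{i\ne j}$.

Part (iii) follows by requiring the index and the nullity to add up to $n-2$.
\end{proof}

\section{Structure of all stationary points of (\ref{model})}\label{sec:stat}

\subsection{Odd $m$ case}

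For equal weights the following count is known \cite{CRS,wang}.

\begin{lemma}\label{lem:odd}
Let $m$ be odd, with arbitrary positive weights. No stationary point has a zero coordinate, and each of the $2^n-2$ nonconstant sign patterns is taken by exactly one stationary point. At that point $u_i\sigma_i>0$ for all $i$.
\end{lemma}

\begin{proof}
Since $r$ is even, \eqref{Hu} gives $\beta>0$, and we scale so that $\beta=1$. Then \eqref{kkt} says that $u_i\neq0$ and $\alpha=\lambda_iu_i^{r-1}-1/u_i$. The right side is an increasing bijection from each open half-line onto $\mathbb R$. Once the signs are fixed, every $u_i$ is therefore a continuous, strictly increasing function of $\alpha$.

As $\alpha\to+\infty$, the positive coordinates tend to $+\infty$ and the negative ones to $0$. As $\alpha\to-\infty$, they tend to $0$ and $-\infty$, respectively. So for a nonconstant pattern, $\sum_iu_i$ vanishes for exactly one $\alpha$. Finally, $u_i\sigma_i=(r-1)\lambda_iu_i^r+1>0$.
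\end{proof}

\subsection{Even $m$ case: the curve of roots}

Let $m$ be even. Then $\alpha>0$, and we scale so that $\alpha=1$. Put
\[
x_*=r^{-1/(r-1)},\qquad\beta_*=(1-1/r)x_* .
\]
The equation $x^r-x=\beta$ has three distinct real roots $c>d>e$ exactly when $|\beta|<\beta_*$, and it never has more. The derivative $\sigma=rx^{r-1}-1$ is positive at $c$ and $e$, and negative at $d$. Replacing $\beta$ by $-\beta$ replaces $(c,d,e)$ by $(-e,-d,-c)$.

At $\beta=0$ the roots are $(1,0,-1)$. At $\beta=\beta_*$ they become $x_*(\rho,-1,-1)$, where $\rho$ is the unique positive solution of
\[
\rho^{\,r}=r\rho+r-1 .
\]
We put
\[
\kappa=\frac n{1+\rho}.
\]
For $m=4$ we have $\rho=2$. For $m\ge6$ we have $1<\rho<2$; for example, $\rho=1.65\ldots$ for $m=6$ and $\rho=1.49\ldots$ for $m=8$. Since $\rho$ is an algebraic integer, $\kappa$ is irrational and larger than $n/3$ when $m\ge6$.

For $\beta>0$ and a simple root $x$, define
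\[
z=\frac{\beta}{x\sigma}=\frac{\beta}{(r-1)x+r\beta}.
\]
Let a dot denote $\beta\,\mathrm d/\mathrm d\beta$. Since $\mathrm dx/\mathrm d\beta=1/\sigma$, we have $\dot x=zx$. Applying the dot to $1/z-r=(r-1)x/\beta$ gives $-\dot z/z^2=(1/z-r)(z-1)$. Thus
\begin{equation}\label{ode}
\dot z=\psi(z):=z(1-z)(1-rz),\qquad\qquad \frac1\sigma=\frac{1-rz}{r-1}.
\end{equation}
The function $\psi$ is the same for all three roots. For $0<\beta<\beta_*$ we have $-1<e<d<-\beta$ and $c>1$. Together with the signs of $\sigma$, this gives
\begin{equation}\label{ranges}
z_e<0<z_c<1/r,\qquad z_d>1 .
\end{equation}
In particular, $z_d$ increases with $\beta$.

\begin{lemma}\label{lem:key}
Let $0<\beta<\beta_*$. Then (i) $z_d+z_e>2/3$, and (ii) $z_c+z_d+z_e<1$ if $m\ge6$.
\end{lemma}

\begin{proof}
Put $R=z_d+z_e$ and $S=z_c+R$. By Lemma \ref{lem:limit} in the Appendix, as $\beta\uparrow\beta_*$,
\begin{equation}\label{limits}
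R\to\frac{2(r+1)}{3r},\qquad S\to\frac{2(r+1)}{3r}+\frac1{r(1+\rho)} .
\end{equation}

(i) By \eqref{ode}, $\dot R=\psi(R)+z_dz_e(2r+2-3rR)$. Where $R=2/3$, this equals $\psi(2/3)+2z_dz_e<0$. By Lemma \ref{lem:cross}, if $R\le2/3$ at some $\beta$, then $R<2/3$ for all larger $\beta$. This contradicts \eqref{limits}.

(ii) Put $E=z_cz_dz_e<0$ and $Q=1/z_c+1/z_d+1/z_e$. Where $S=1$, Newton's identities give $\sum z^2=1-2EQ$ and $\sum z^3=1-3EQ+3E$. At such a point,
\[
\dot S=1-(r+1)\sum z^2+r\sum z^3=-E\,\bigl((r-2)Q-3r\bigr).
\]
Since $z_d>0$ and $c+e>0$,
\[
Q>\frac1{z_c}+\frac1{z_e}=2r+\frac{(r-1)(c+e)}\beta>2r .
\]
Hence $(r-2)Q-3r>r(2r-7)>0$, and $\dot S>0$ wherever $S=1$. By Lemma \ref{lem:cross}, if $S\ge1$ at some $\beta$, then $S>1$ for all larger $\beta$. But for $r\ge5$ the limit of $S$ in \eqref{limits} is at most $\frac45+\frac1{10}<1$.
\end{proof}

Only the ratios of the roots matter, so we introduce
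\begin{equation}\label{ty}
t=\frac{-2d}{c-e},\qquad y=\frac{c+e}{c-e},\qquad\text{that is,}\qquad (c,d,e)=\frac{c-e}2\,(1+y,\,-t,\,y-1).
\end{equation}
Put $t_*=2/(1+\rho)<1$.

\begin{lemma}\label{lem:convex}
The map $\beta\mapsto t$ is an increasing diffeomorphism from $(-\beta_*,\beta_*)$ onto $(-t_*,t_*)$. The resulting function $y(t)$ is odd and extends continuously to $\pm t_*$. It satisfies
\[
y'(0)=\frac1{m-2},\qquad \lim_{t\uparrow t_*}y'(t)=\frac\rho{\rho+2}.
\]
If $m=4$, then $y=t/2$. If $m\ge6$, then $y''>0$ on $(0,t_*)$.
\end{lemma}

\begin{proof}
Subscripts $\beta$ denote derivatives. Both $t$ and $y$ are odd in $\beta$ and continuous up to $\pm\beta_*$. At $\beta=0$ we have $c_\beta=e_\beta=1/(r-1)$ and $d_\beta=-1$, so $t_\beta=1$ and $y_\beta=1/(r-1)$. For $\beta>0$, \eqref{ranges} gives
\[
\frac{\dot t}{t}=z_d-\frac{cz_c+|e|z_e}{c+|e|}>0 .
\]
As $\beta\uparrow\beta_*$, the derivative $c_\beta$ stays bounded, $e_\beta\to\infty$, and $d_\beta/e_\beta\to-1$ because $d$ and $e$ merge into a double root. Differentiating \eqref{ty} in the direction $(0,-1,1)$ shows that $y'(t)$ has the same limit as $c/(c-d-e)$, namely $\rho/(\rho+2)$. If $m=4$, then $c+d+e=0$, which means $y=t/2$.

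Let $m\ge6$ and $\beta>0$, and let $W$ denote the Wronskian with respect to $\beta$. Then
\[
(c-e)^3\,t_\beta^3\,y''(t)=W(c-e,\,-2d,\,c+e)=-4\,W(c,d,e).
\]
By \eqref{ode}, each root satisfies $x_\beta=xz/\beta$ and $x_{\beta\beta}=-rx(z^2-z^3)/\beta^2$. Therefore
\[
W(c,d,e)=-\frac{r\,cde}{\beta^3}\,(z_d-z_c)(z_e-z_c)(z_e-z_d)\,(1-z_c-z_d-z_e).
\]
Here $cde>0$. The product of the three differences is positive by \eqref{ranges}, and the last factor is positive by Lemma \ref{lem:key}. Hence $y''(t)>0$.
\end{proof}

\subsection{Even $m$ case with equal weights: indices and count}

With equal weights, the coordinates of a stationary point take two or three values. Every feasible vector with two values is stationary, since \eqref{kkt} can then be solved for $\alpha$ and $\beta$. These vectors form $2^{n-1}-1$ pairs. Up to sign, scale and permutation, they are
\begin{equation}\label{two}
\bu=[a\one_k\T,\,-\one_{n-k}\T]\T,\qquad a=\frac{n-k}k,\quad 1\le k\le n/2 .
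\end{equation}
Up to permutation, the other stationary points are
\begin{equation}\label{three}
\bu=[c\one_p\T,\,d\one_q\T,\,e\one_s\T]\T,\qquad p,q,s\ge1,\quad p+q+s=n,
\end{equation}
with $c>d>e$. A change of sign exchanges $p$ and $s$, so in proofs we may assume $p\ge s$. Put
\[
\theta=\frac q{p+s},\qquad \delta=\frac{|p-s|}{p+s},\qquad g(t)=y(t)-\theta t+\delta .
\]
By \eqref{ty}, $pc+qd+se=\frac12(c-e)(p+s)g(t)$. So the stationary points \eqref{three} correspond bijectively to the zeros of $g$ in $(-t_*,t_*)$. The derivative of $pc+qd+se$ with respect to $\beta$ is $D$. We conclude that
\begin{equation}\label{signD}
\nu=q\quad\text{and}\quad\operatorname{sgn}D=\operatorname{sgn}g'(t)\qquad\text{at every zero $t$ of $g$}.
\end{equation}
The values of the roots at $\pm\beta_*$ give
\begin{equation}\label{ends}
\operatorname{sgn}g(t_*)=\operatorname{sgn}(p-\kappa),\qquad \operatorname{sgn}g(-t_*)=\operatorname{sgn}(\kappa-s).
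\end{equation}

\begin{remark}
For $m=4$ the function $g$ is affine. There is one nondegenerate point of index $q$ if $p,s>n/3$, and one of index $q-1$ if $p,s<n/3$. There is a continuum of index $q-1$ and nullity one if $p=q=s$, and no point otherwise. This agrees with \cite[Proposition 3.1 and Remark 3.2]{BD}. In particular, $K_{4,n}=\infty$ if $3\mid n$. Otherwise each partition of the coordinates into three blocks carries one pair, and $K_{4,n}=(3^{n-1}-1)/2$.
\end{remark}

For $m\ge6$ the answer is governed by a single function that depends only on $m$,
\[
M(\theta)=\max_{0\le t\le t_*}\bigl(\theta t-y(t)\bigr).
\]
By Lemma \ref{lem:convex}, this is the maximum of a strictly concave function. Moreover $0\le M(\theta)<\theta$, and $M(\theta)=0$ exactly when $\theta\le1/(m-2)$.

\begin{theorem}\label{thm:three}
Let $m\ge6$ be even, with equal weights. Fix $(p,q,s)$, and let $\tau\in\{0,1,2\}$ count how many of $p$ and $s$ exceed $\kappa$. The stationary points \eqref{three} are exactly the following, and they are nondegenerate unless a nullity is given.
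\begin{enumerate}
\item[(i)] If $\delta<M(\theta)$: one point of index $q-1$ and $\tau$ points of index $q$.
\item[(ii)] If $\delta>M(\theta)$: $\tau-1$ points of index $q$.
\item[(iii)] If $\delta=M(\theta)>0$: $\tau-1$ points of index $q$, and one point of index $q-1$ and nullity one.
\item[(iv)] If $\delta=M(\theta)=0$, that is, $p=s$ and $2p\ge(m-2)q$: the single point with $(c,d,e)=(1,0,-1)$. It has index $q$ if $2p>(m-2)q$. It has index $q-1$ and nullity one if $2p=(m-2)q$.
\end{enumerate}
In (ii) and (iii) we have $\tau\ge1$, and in (iv) we have $\tau=2$.
\end{theorem}

\begin{proof}
Assume $p\ge s$, and let $t_\theta$ be the maximizer in the definition of $M(\theta)$. By Lemma \ref{lem:convex}, $g'<0$ for $|t|<t_\theta$ and $g'>0$ for $t_\theta<|t|<t_*$. Also $g(\pm t_\theta)=\delta\mp M(\theta)$. By \eqref{signD} and Lemma \ref{lem:inertia}, a zero in the middle interval has index $q-1$, a zero in an outer interval has index $q$, and all such zeros are nondegenerate. By \eqref{ends}, $g(\pm t_*)\ne0$, since $\kappa$ is irrational.

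In (i), $g(-t_\theta)>0>g(t_\theta)$, so the middle interval contains one zero. By \eqref{ends}, the right interval contains a zero exactly when $p>\kappa$, and the left one exactly when $s>\kappa$.

In the other cases $g(t_*)\ge g(t_\theta)\ge0$, so $p>\kappa$. In (ii) and (iii) we have $g(-t_\theta)>0$. The left interval contains a zero exactly when $s>\kappa$, which gives $\tau-1$ zeros. The only other possible zero is $t_\theta$, and it is a zero exactly in (iii). In that case $0<t_\theta<t_*$, so $g'(t_\theta)=0$.

In (iv), $g$ is strictly increasing, $g(0)=0$ and $g'(0)=1/(m-2)-q/(2p)$.
\end{proof}

Define $\varepsilon(p,q,s)$ to be $1$ in case (i), $0$ in case (iii), and $-1$ in cases (ii) and (iv). In every case there are $\tau+\varepsilon$ points.

\begin{theorem}\label{thm:count}
Let $m\ge6$ be even, with equal weights. For a partition $\pi$ of $\{1,\dots,n\}$ into three blocks of sizes $n_1\le n_2\le n_3$, put $\varepsilon(\pi)=\varepsilon(n_3,n_1,n_2)$.
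\begin{enumerate}
\item[(i)] Exactly $2+\varepsilon(\pi)$ pairs of stationary points have the blocks of $\pi$ as their level sets. Consequently,
\[
K_{m,n}=\frac{3^{n-1}-1}2+\sum_\pi\bigl(1+\varepsilon(\pi)\bigr).
\]
\item[(ii)] For fixed $m$ and $n\to\infty$, we have $K_{m,n}\sim3^n/2$.
\item[(iii)] $K_{m,n}=(3^{n-1}-1)/2$ if and only if $n=4$ or $(m,n)\in\{(6,5),(6,7),(8,7),(6,10)\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that
\begin{equation}\label{rules}
\varepsilon(p,q,s)=1\ \text{ if }p,s<\kappa,\qquad\quad \varepsilon(p,q,s)=-1\ \text{ if }p>\kappa\text{ and }s\le\min(p,q).
\end{equation}
The first rule follows from the last sentence of Theorem \ref{thm:three}. For the second, note that $2c+\rho(d+e)$ is a positive multiple of $(\rho+2)y(t)-\rho t+2-\rho$. By Lemma \ref{lem:convex}, this function is convex on $[0,t_*]$ and vanishes at $t_*$ together with its derivative. So it is nonnegative on $[0,t_*]$. Since $q\ge s$ and $p>\kappa$, on this interval
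\[
pc+qd+se\ \ge\ pc+\frac{q+s}2(d+e)\ \ge\ \Bigl(p-\frac{q+s}\rho\Bigr)c\ >\ 0 .
\]
Thus $g(t_\theta)>0$, which is case (ii) of Theorem \ref{thm:three}.

(i) Let $J$ be the number of blocks larger than $\kappa$. Then $J\le2$, because $\kappa>n/3$. Summing $\tau+\varepsilon$ over the three choices of the middle block gives
\[
2J+\varepsilon(n_3,n_1,n_2)+\varepsilon(n_3,n_2,n_1)+\varepsilon(n_2,n_3,n_1)
\]
pairs. By \eqref{rules}, the last two terms are $(1,1)$, $(-1,1)$ and $(-1,-1)$ for $J=0,1,2$, respectively. So the total is always $2+\varepsilon(\pi)$. There are $(3^{n-1}-2^n+1)/2$ partitions into three blocks and $2^{n-1}-1$ two-valued pairs, and the formula follows.

(ii) The ratio $\kappa/n>1/3$ does not depend on $n$. By the law of large numbers, all but $o(3^n)$ partitions have every block smaller than $\kappa$. These have $\varepsilon(\pi)=1$ by \eqref{rules}.

(iii) Equality means that $\varepsilon(\pi)=-1$ for all $\pi$. If $n_2=n_3$, then $\varepsilon(\pi)=1$ when $2n_2<(m-2)n_1$, and $\varepsilon(\pi)=-1$ otherwise. So equality fails whenever one of the following triples of sizes is available: $(h,h,h)$ with $h\ge1$, $(h,h+1,h+1)$ with $h\ge2$, or $(h,h+2,h+2)$ with $h\ge3$. This leaves $n\in\{4,5,7,10\}$.

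If $\varepsilon(\pi)\ge0$, then $\delta\le M(\theta)<\theta$, so $n_3<n_1+n_2$. For the four remaining values of $n$, the only such triples are
\[
(1,2,2),\quad(1,3,3),\quad(2,2,3),\quad(2,4,4),\quad(3,3,4).
\]
The triples $(1,2,2)$ and $(2,4,4)$ have $\varepsilon=-1$ exactly for $m=6$, and $(1,3,3)$ exactly for $m\in\{6,8\}$. By \eqref{rules}, $(2,2,3)$ has $\varepsilon=-1$ for $m\in\{6,8\}$, since then $\rho>4/3$. Likewise $(3,3,4)$ has $\varepsilon=-1$ for $m=6$, since then $\rho>3/2$.
\end{proof}

\begin{remark}
Theorem \ref{thm:count} corrects \cite[Lemma 1(iv)]{wang}. For example, $K_{6,6}=151$ rather than $121$, because each of the $15$ partitions with sizes $(2,2,2)$ carries three pairs. The proof of \cite[Lemma 5]{wang} appeals to the earlier count to pass from $m=4$ to $m\ge6$. We therefore do not rely on that lemma. Its statement follows from Theorem \ref{thm:min} below.
\end{remark}

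\section{Structure of all locally optimal points of (\ref{model})}\label{sec:loc}

Let $\mathbb K_i=\{\bu\in\one_n^\perp: u_k<0\text{ for all }k\ne i\}$. This open cone contains the image of $\bw_i$, and the $2n$ cones $\pm\mathbb K_i$ are pairwise disjoint. By \eqref{kkt}, $\bw_i$ itself is an eigenvector only if the weights $\lambda_k$, $k\ne i$, all coincide. For general weights, the cone $\mathbb K_i$ takes over the role of $\bw_i$.

\subsection{Odd $m$ case}

\begin{theorem}\label{thm:odd}
Let $m$ be odd, with arbitrary positive weights. A stationary point with $k$ positive coordinates is nondegenerate and has index $n-k-1$. In particular, there are exactly $n$ local maximizers, one in each $\mathbb K_i$. Their negatives are the local minimizers, and all other stationary points are saddle points.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:odd}, $\bH$ is invertible and has $n-k$ negative entries. The $\bH$-orthogonal complement of $\mathbb T$ is spanned by $\bH^{-1}\bu$ and $\bH^{-1}\one_n$. In this basis the form has diagonal entries $A=\sum u_i^2/\sigma_i$ and $D=\sum1/\sigma_i$, and off-diagonal entry $B=\sum u_i/\sigma_i>0$. Multiplying the first identity in \eqref{Hu} by $\one_n\T\bH^{-1}$ and by $\bu\T\bH^{-1}$ gives
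\[
(r-1)\alpha B+r\beta D=0,\qquad (r-1)\alpha A+r\beta B=\|\bu\|^2 .
\]
Hence $r\beta(AD-B^2)=-B\|\bu\|^2<0$. Since $\beta>0$, the complement has signature $(1,1)$. So $\bH$ is nondegenerate on $\mathbb T$, with index $n-k-1$.
\end{proof}

\subsection{Even $m$ case with (\ref{two})}

Apart from the degenerate case $k=\kappa$, the next lemma is \cite[Lemma 4]{wang}, with its sign condition expressed through $\kappa$.

\begin{lemma}\label{lem:two}
Let $m$ be even, with equal weights. The point \eqref{two} is nondegenerate of index $n-k-1$ if $k<\kappa$, and nondegenerate of index $0$ if $k>\kappa$. It is a local maximizer if $k=1$, a saddle point if $2\le k\le\kappa$, and a local minimizer if $k>\kappa$.
\end{lemma}

\begin{proof}
At the scale used in \eqref{two}, $\alpha=(a^r+1)/(a+1)\le a^{r-1}$. So $\sigma_i>0$ on the first block. On the second block, $\sigma_i=(ra+r-1-a^r)/(a+1)$ has the sign of $\rho-a$, which is the sign of $k-\kappa$. The space $\mathbb T$ consists of the vectors with zero sum on each block. These two numbers are therefore the eigenvalues of the Hessian, with multiplicities $k-1$ and $n-k-1$. Since $\kappa>1$, this proves the lemma for $k\ne\kappa$.

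If $k=\kappa$, then $m=4$ and $n=3k\ge6$. Let $\mathbf h$ have the entries $2,-1,-1$ in the second block and zeros elsewhere. In the expansion of $f(\bu+\xi\mathbf h)/\|\bu+\xi\mathbf h\|^4$, the terms of order $\xi$ and $\xi^2$ vanish. The numerator contains $-24\xi^3$ and the denominator is even in $\xi$, so the cubic term does not vanish. Thus $\bu$ is a saddle point.
\end{proof}

\subsection{Even $m$ case with (\ref{three})}

The case $q=1$ of the following theorem is the one left open in \cite{wang}. Both possible outcomes occur.

\begin{theorem}\label{thm:min}
Let $m$ be even, with equal weights. A stationary point \eqref{three} is a local minimizer if and only if
\[
n=2p+1\le m-3\qquad\text{and}\qquad \bu=[\one_p\T,\,0,\,-\one_p\T]\T ,
\]
and it is then nondegenerate. Every other stationary point \eqref{three} is a saddle point.
\end{theorem}

\begin{proof}
Let $t$ be the corresponding zero of $g$. At a local maximizer, Lemma \ref{lem:inertia}(iii) and \eqref{signD} would give $p=s=1$ and $y'(t)\ge\theta=(n-2)/2$. This is impossible: $y'<1/2$ for $m\ge6$, while $y'=1/2$ and $n\ge4$ for $m=4$.

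At a local minimizer the index is $0$. By Lemma \ref{lem:inertia} and \eqref{signD}, this forces $q=1$ and
\[
y'(t)\le\frac1{n-1}.
\]
This rules out $m=4$. Let $m\ge6$. The equation $g(t)=0$ reads $p-s=t-(n-1)y(t)$. If $t\ne0$, Lemma \ref{lem:convex} gives $0<y(t)/t<y'(t)\le1/(n-1)$. Then
\[
0<|p-s|<|t|<1,
\]
which is impossible for integers. Hence $t=0$ and $p=s$, so $\bu$ has the stated form. The condition on $y'(0)$ becomes $n\le m-1$. If $n<m-1$, which by parity means $n\le m-3$, then $g'(0)<0$. The point is then nondegenerate of index $0$, and so it is a local minimizer.

It remains to exclude $n=m-1$. Put $\bu_\xi=[(1+\xi)\one_p\T,\,-2p\xi,\,(\xi-1)\one_p\T]\T$. Since $m\ge6$ and $2p=m-2$,
\begin{align*}
\frac{f(\bu_\xi)}{2p}&=1+\binom m2\xi^2+\frac{m(m-1)(m-2)(m-3)}{24}\,\xi^4+O(\xi^6),\\
\Bigl(\frac{\|\bu_\xi\|^2}{2p}\Bigr)^{m/2}=\bigl(1+(m-1)\xi^2\bigr)^{m/2}&=1+\binom m2\xi^2+\frac{m(m-1)^2(m-2)}8\,\xi^4+O(\xi^6).
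\end{align*}
The second coefficient of $\xi^4$ is the larger one. So $f(\bu_\xi)/\|\bu_\xi\|^m$ has a strict local maximum at $\xi=0$, and $\bu$ is not a local minimizer.
\end{proof}

\begin{corollary}\label{cor:all}
Let $m$ be even, with equal weights. All local extrema are nondegenerate, and the local maximizers correspond to $\pm\bw_1,\dots,\pm\bw_n$. Up to sign and permutation, the local minimizers are the points \eqref{two} with $\kappa<k\le n/2$ and, when $n$ is odd and $n\le m-3$, the point $(1,\dots,1,0,-1,\dots,-1)$. For odd $n$, the global minimum of \eqref{model} is
\[
\min\Bigl\{(n-1)^{1-m/2},\ \frac{(n+1)^{m-1}+(n-1)^{m-1}}{2\,n^{m/2}(n^2-1)^{m/2-1}}\Bigr\}.
\]
\end{corollary}

\begin{proof}
Combine Lemma \ref{lem:two} and Theorem \ref{thm:min}. At the unit vector in the direction \eqref{two},
\[
f=\frac{(n-k)^{m-1}+k^{m-1}}{n^{m/2}\bigl(k(n-k)\bigr)^{m/2-1}},
\]
which decreases in $k$ for $k\le n/2$. So only two feasible points need to be compared: the one with $k=(n-1)/2$, and the normalized vector $(1,\dots,1,0,-1,\dots,-1)$.
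\end{proof}

\subsection{Even $m$ case with arbitrary positive weights}

Again let $\alpha=1$, and put $\omega_k=\lambda_k^{1/(r-1)}$. The roots of $\lambda_ku^r-u=\beta$ are the roots of $x^r-x=\omega_k\beta$ divided by $\omega_k$, with the same values of $\sigma$ and $z$. We can therefore say that a coordinate $u_k$ lies on the branch $c$, $d$ or $e$, and we write $z_k$ for its value of $z$. For $\beta>0$, the branch $c$ is the unique positive root, and it always has $0<z<1/r$. The double root is counted as part of the branch $d$.

Fix $i$, and choose $j\ne i$ with $\lambda_j=\max_{k\ne i}\lambda_k$. Put $x_0=x_*/\omega_j$ and $x_1=1/\omega_j$. For $0\le x\le x_1$ let
\[
\beta(x)=x-\lambda_jx^r .
\]
This function is nonnegative and attains its maximum $\beta_*/\omega_j$ at $x_0$. Define a solution $\bu(x)$ of \eqref{kkt} with $\beta=\beta(x)$ by taking $u_j=-x$, $u_i$ on the branch $c$, and all other coordinates on the branch $d$. The choice of $j$ guarantees that these roots exist. Put
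\begin{equation}\label{Lambda}
U(x)=-\sum_{k\ne i}u_k(x),\qquad \Lambda_i=\min_{0<x\le x_1}\frac{U(x)+\beta(x)}{U(x)^r}.
\end{equation}
The quotient tends to $\infty$ as $x\to0$, so the minimum exists. It does not depend on $\lambda_i$.

\begin{theorem}\label{thm:weight}
Let $m$ be even, with arbitrary positive weights.
\begin{enumerate}
\item[(i)] Every local maximizer lies in one of the cones $\pm\mathbb K_i$ and is nondegenerate.
\item[(ii)] The cone $\mathbb K_i$ contains exactly one local maximizer if $\lambda_i>\Lambda_i$, and none if $\lambda_i\le\Lambda_i$.
\item[(iii)] The threshold satisfies
\[
\frac{(m-1)n-1}{(n-1)^{m-1}}\ \le\ \frac{\Lambda_i}{\max_{k\ne i}\lambda_k}\ <\ \frac{3(m-1)n}{(n-1)^{m-1}} ,
\]
with equality on the left if the weights $\lambda_k$, $k\ne i$, all coincide.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\eta=n-2-n/r$. Since $(m,n)\ne(4,3)$, we have $\eta\ge2/5$. When $\beta>0$ and no $\sigma_k$ vanishes, put $Z=\sum_kz_k$. By \eqref{ode}, $D=(n-rZ)/(r-1)$.

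\emph{Step 1: the candidates lie on the curves $\bu(x)$.} Let $\bu$ be a local maximizer, with its sign chosen so that $\beta\ge0$. Suppose that $\beta=0$. Then $\sigma_k=r-1$ at the nonzero coordinates, of which there are at least two, and $\sigma_k=-1$ at the others. Lemma \ref{lem:inertia}(iii) gives $2/(r-1)-(n-2)\ge0$, which is the excluded pair $(m,n)=(4,3)$. So $\beta>0$.

Choose $i$ with $u_i>0$, so that $\sigma_i>0$. If no other $\sigma_k$ is positive, then all other coordinates are on the branch $d$, and $\bu=\bu(x)$ with $0<x\le x_0$.

Otherwise, by Lemma \ref{lem:inertia}(iii), there is exactly one further index $l$ with $\sigma_l>0$. The remaining $n-2$ coordinates have $z_k>1$, and $Z\le n/r$. Since $\eta>0$, this forces $z_l<0$, so $u_l$ is on the branch $e$. Suppose that $\lambda_k\ge\lambda_l$ for some $k\ne i,l$. Since $z_d$ is increasing, Lemma \ref{lem:key}(i) gives $z_k+z_l\ge z_d(\omega_l\beta)+z_e(\omega_l\beta)>2/3$. Then
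\begin{equation}\label{tie}
Z>n-3+\tfrac23=\tfrac nr+\eta-\tfrac13>\tfrac nr ,
\end{equation}
a contradiction. Hence $l=j$, and $\bu=\bu(x)$ with $x_0<x<x_1$ and $Z\le n/r$.

In both cases $\bu\in\mathbb K_i$. Since the cones $\pm\mathbb K_i$ are disjoint, every local maximizer in $\mathbb K_i$ has $\beta>0$ and is of the form just described.

\emph{Step 2: the coordinate sum first decreases and then increases.} Put $G(x)=\one_n\T\bu(x)$. Then $G$ is continuous, $G(0)>0$, and $\bu(x)$ is stationary exactly when $G(x)=0$. For $x\ne0,x_0,x_1$,
\[
G'(x)=\beta'(x)D=\beta'(x)\,\frac{n-rZ}{r-1}.
\]
On $(0,x_0)$ we have $\beta'>0$ and $Z>n-1$, so $G'<0$. On $(x_0,x_1)$ we have $\beta'<0$, so $G'$ has the sign of $Z-n/r$.

We claim that $\dot Z=\sum_k\psi(z_k)<0$ at every point of $(x_0,x_1)$ where $Z=n/r$. Put $B=\sum_{k\ne i,j}(z_k-1)>0$. At such a point $-z_j=z_i+B+\eta$. The polynomial $b\mapsto\psi(1+b)$ has nonnegative coefficients and no constant term, so
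\[
\sum_{k\ne i,j}\psi(z_k)\le\psi(1+B)=rB^3+(2r-1)B^2+(r-1)B .
\]
Also $\psi(z_i)<z_i$. The polynomial $\chi(b)=-\psi(-b)=rb^3+(r+1)b^2+b$ has $\chi'\ge1$ for $b\ge0$. Hence
\[
-\psi(z_j)\ \ge\ z_i+\chi\bigl(B+\tfrac25\bigr)\ >\ z_i+rB^3+\bigl(\tfrac{11}5r+1\bigr)B^2+\bigl(\tfrac{32}{25}r+\tfrac95\bigr)B .
\]
Comparing coefficients proves the claim.

Because $\beta'<0$, the claim says that $\mathrm dZ/\mathrm dx>0$ wherever $Z=n/r$. By Lemma \ref{lem:cross}, there is $\bar x\in[x_0,x_1]$ such that $Z<n/r$ on $(x_0,\bar x)$ and $Z>n/r$ on $(\bar x,x_1)$. So $G$ is strictly decreasing on $[0,\bar x]$ and strictly increasing on $[\bar x,x_1]$. By Step 1, a local maximizer in $\mathbb K_i$ comes from a zero of $G$ in $(0,\bar x]$. There is therefore at most one.

\emph{Step 3: the threshold.} The number $u_i(x)$ is the unique positive root of $\lambda_iu^r-u-\beta(x)$, and $G=u_i-U$. So $G(x)$ has the sign of $(U+\beta)/U^r-\lambda_i$. If $\lambda_i<\Lambda_i$, then $G$ has no zero, and $\mathbb K_i$ contains no local maximizer.

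If $\lambda_i>\Lambda_i$, then $G(\bar x)<0$, and $G$ has a zero $x\in(0,\bar x)$. There are three possibilities.
\begin{itemize}
\item If $x<x_0$, then $\nu=n-1$ and $D<0$.
\item If $x>x_0$, then $\nu=n-2$ and $D>0$.
\item If $x=x_0$, then $\lambda_k<\lambda_j$ for all $k\ne i,j$, since otherwise \eqref{tie} would give $\bar x=x_0$. So $\sigma_j$ is the only vanishing entry of $\bH$, and $\nu=n-2$.
\end{itemize}
In each case Lemma \ref{lem:inertia} shows that $\bu(x)$ has index $n-2$. It is thus a nondegenerate local maximizer.

Finally, suppose that $\mathbb K_i$ contains a local maximizer when $\lambda_i=\Lambda_i$. It is strict, because a nearby point with the same value would be a second local maximizer in $\mathbb K_i$. Take a small closed ball around it on the sphere, inside $\mathbb K_i$. After a slight decrease of $\lambda_i$, the maximum of $f$ over this ball is still attained in the interior. This contradicts the case $\lambda_i<\Lambda_i$. Parts (i) and (ii) are proved.

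\emph{Step 4: the bounds.} We have $x_0^{1-r}=r\lambda_j$ and $\beta(x_0)=(1-1/r)x_0$. Suppose that $\lambda_k=\lambda_j$ for all $k\ne i$. By \eqref{tie}, $\bar x=x_0$ for every $\lambda_i$, so the minimum in \eqref{Lambda} is attained at $x_0$. There $U=(n-1)x_0$, which gives $\Lambda_i=(rn-1)\lambda_j/(n-1)^r$.

In general, for $k\ne i,j$, the number $|u_k(x)|$ is the smallest nonnegative solution of $w=\beta(x)+\lambda_kw^r$. It is therefore nondecreasing in $\lambda_k$. Since $(U+\beta)/U^r$ decreases in $U$, the lower bound follows. For the upper bound, use $U\ge(n-1)\beta$ at $x_0$:
\[
\Lambda_i\le\frac{n\,\beta(x_0)^{1-r}}{(n-1)^r}=\frac{rn\lambda_j}{(n-1)^r}\Bigl(1+\frac1{r-1}\Bigr)^{r-1}<\frac{3rn\lambda_j}{(n-1)^r}.\qedhere
\]
\end{proof}

It is asked in \cite[Section 6]{wang} whether the conjecture of \cite{MRU} extends to weighted tensors. For even order and positive weights, the answer is as follows. The link between robustness and local maximality is taken from \cite{WGZ}, and the monotonicity argument from \cite{KR}.

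\begin{corollary}
For even $m$ and positive weights, the robust eigenvectors of $\mathcal S$ are exactly the local maximizers of Theorem \ref{thm:weight}. There is one pair for each $i$ with $\lambda_i>\Lambda_i$, and there are no others.
\end{corollary}

\begin{proof}
In the coordinates $\bu$, with $\alpha=1$, the derivative of the power map at an eigenvector is the compression of $\mathbf I+\bH$ to $\mathbb T$. The matrix $\mathbf I+\bH$ is positive semidefinite. At a nondegenerate local maximizer the derivative thus has all its eigenvalues in $[0,1)$, and the eigenvector is robust.

Conversely, let $\bv_+$ be the iterate that follows $\bv$. The function $\mathcal S\bv^m$ is convex, so
\[
\mathcal S\bv_+^m-\mathcal S\bv^m\ge m\,(\bv_+-\bv)\T\mathcal S\bv^{m-1}\ge0 .
\]
Hence the value at a robust eigenvector is at least the value at every nearby starting point.
\end{proof}

\section{Future Work}\label{sec:future}

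1. Case (iii) of Theorem \ref{thm:three} requires a line with rational coefficients to be tangent to the graph of $y$ at some $t\ne0$. We do not know whether this ever happens. All results above hold either way.

2. For even $m$ and unequal weights we have not classified the local minimizers. A simple description is unlikely. Indeed, H\"older's inequality gives $f\ge(\sum_i\omega_i^{-2})^{1-m/2}$ on the unit sphere, with equality only when $|u_i|$ is proportional to $1/\omega_i$. So this bound is attained in \eqref{model} exactly when the numbers $1/\omega_i$ can be split into two groups with equal sums.

3. Weights of both signs are not covered here. Neither is the question of which local maximizers in Theorem \ref{thm:odd} are robust.

\section{Appendix}

\begin{lemma}\label{lem:cross}
Let $X$ be continuously differentiable on an open interval, and suppose that $X'>0$ wherever $X=a$. If $X(\xi)\ge a$, then $X>a$ everywhere to the right of $\xi$. The same holds with all three inequalities reversed.
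\end{lemma}

\begin{proof}
We have $X>a$ immediately to the right of $\xi$. At a first return to the level $a$ we would have $X'\le0$, which is excluded. For the reversed statement, consider $-X$.
\end{proof}

\begin{lemma}\label{lem:limit}
For even $m$, as $\beta\uparrow\beta_*$,
\[
z_c\to\frac1{r(1+\rho)},\qquad z_d+z_e\to\frac{2(r+1)}{3r}.
\]
\end{lemma}

\begin{proof}
The first limit follows by substituting $c=\rho x_*$ and $\beta=\beta_*$ in the definition of $z$.

The number $z_d+z_e$ is the sum of the residues of $\beta/\bigl(x(x^r-x-\beta)\bigr)$ at $d$ and $e$. Writing it as an integral over a small fixed circle around $-x_*$ shows that it tends to the residue at the double pole $-x_*$ for $\beta=\beta_*$. With $x=-x_*+h$,
\[
x^r-x-\beta_*=-\frac{r-1}{2x_*}\,h^2\Bigl(1-\frac{r-2}{3x_*}\,h+O(h^2)\Bigr),\qquad \frac1x=-\frac1{x_*}\Bigl(1+\frac h{x_*}+O(h^2)\Bigr).
\]
The residue is therefore
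\[
\frac{2\beta_*}{(r-1)x_*}\Bigl(1+\frac{r-2}3\Bigr)=\frac{2(r+1)}{3r}.\qedhere
\]
\end{proof}

\end{document}
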